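# How Powerful are Deep Neural Networks with Bandlimited Random Weights? A Logarithmic Law in the Chaotic Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tanh networks of fixed width $n$ and unlimited depth. The hidden parameters are drawn from a bounded set and frozen, and the output layer reads every hidden unit with unrestricted weights. Suppose that the top Lyapunov exponent $\gamma$ of the layers is positive. We prove that, whatever the width and the input dimension $m$, each non-polynomial target almost surely stays at a positive $L^2$ distance from everything the network can express. We also determine the size of the expressible space: it has $(n/\gamma+o(1))\log R$ degrees of freedom below frequency $R$, whereas a universal model has order $R^m$. The hypothesis holds for weights uniform on any fixed range $[-\lambda,\lambda]$ once the width is large enough, for tanh and for the logistic sigmoid. The main difficulty is to exclude cancellations among infinitely many layers. We do this through a Szegő-type lower bound on the Gram determinant of the hidden units.

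## 1. Introduction

Freezing the hidden parameters of a network at random values reduces training to linear regression. In practice these values come from a bounded range, so the network is *bandlimited*. Li, Sonoda, Cao, Wang and Liang (2023) asked whether such a network can fail to be universal. They sought an error floor for each individual target that survives infinitely many units, and they left deep networks open.

With one hidden layer and an analytic activation, no such floor exists (see Section 4). We show that it does exist for deep networks, and we measure how much expressive power remains.

Let $\Omega\subset\mathbb R^m$ be a bounded connected open set. We consider
$$h_0(x)=\tanh(A_{\rm in}x-b_{\rm in}),\qquad h_l(x)=\tanh\big(A_lh_{l-1}(x)-b_l\big)\in\mathbb R^n\quad(l\ge1),$$
trained in two steps.

- **Step I:** Draw the parameters of all hidden units independently from bandlimited distributions, and freeze them.
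- **Step II:** Given a target $f$, choose any depth $L$ and any output weights in $g=c_*+\sum_{l=0}^Lc_l\cdot h_l$.

This is the architecture of deep stochastic configuration networks and deep random vector functional-link networks (Wang & Li, 2018; Shi et al., 2021). Reading out only the last layer is a special case. Put $\operatorname{err}(f)=\inf_g\|f-g\|_{L^2(\Omega)}$, where the infimum runs over all depths and all output weights.

**Main Theorem (simplified).** *Let all weights and biases be uniform on $[-\lambda,\lambda]$, and let $n\ge n_0(\lambda)$. Then the top Lyapunov exponent $\gamma$ is positive, and every non-polynomial $f\in L^2(\Omega)$ has $\operatorname{err}(f)>0$ almost surely. Moreover, with $e_\xi(x)=e^{i\xi\cdot x}$,*
$$\frac1{(2\pi)^m}\int_{|\xi|\le R}\Big(\|e_\xi\|^2_{L^2(\Omega)}-\operatorname{err}(e_\xi)^2\Big)\,d\xi=\Big(\frac n\gamma+o(1)\Big)\log R,$$
*where $o(1)$ tends to zero in mean as $R\to\infty$.*

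For a universal model, the left side is a constant times $R^m$. The theorem (i) concerns individual targets, (ii) allows infinitely many units, (iii) puts no bound on the output weights, and (iv) assumes no relation between $n$ and $m$. In particular, the failure is not caused by a bottleneck: when $n\ge m$, every $h_l$ is almost surely injective.

**Notation.** After dilating the input, we assume $|\Omega|=1$. Functions on $\Omega$ are extended by zero, and $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Complex targets are approximated with complex output weights. Positive constants $c,C$ may change from line to line. They may depend on $\Omega$, $n$ and the parameter distributions, but not on the depth. Intervals of layer indices are intervals of integers.

## 2. Random Layers and Mixing

This section collects the facts we need about the dynamics of the layers. They follow by established methods, and their proofs are in Appendix A.

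### 2.1. Bandlimited Random Layers

We assume the following throughout.

**Assumption.** The parameter vectors $(a,b)$ of the hidden units are independent. In layer $0$ they have a common bounded density with bounded support. In the layers $l\ge1$ they have a common bounded density that is supported in $[-\lambda,\lambda]^{n+1}$ and bounded below near the origin.

Put $\mathcal X=[-1,1]^n$ and $F_l(u)=\tanh(A_lu-b_l)$. We extend $(F_l)$ to an i.i.d. sequence indexed by $\mathbb Z$, independent of $h_0$. Write $\Phi_{j,k}=F_k\circ\dots\circ F_{j+1}$ and $\Phi_l=\Phi_{0,l}$. Let $\mathcal F_k$ be the $\sigma$-field generated by $h_0$ and $(F_l)_{l\le k}$.

The centered units are $v_{l,i}=h_{l,i}-\int_\Omega h_{l,i}$. For an interval $J$ of layers, $G_J$ is the Gram matrix of $\{v_{l,i}:l\in J,\ i\le n\}$, and $\Pi_J$ is the orthogonal projection onto their closed span. We write $G=G_{[0,\infty)}$.

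Finally, $\Pi$ projects onto the closed span $\mathcal H$ of the constants and all hidden units. Thus $\operatorname{err}(f)^2=\|f\|^2-\|\Pi f\|^2$.

### 2.2. The Lyapunov Exponent

**Definition 1.** The *top Lyapunov exponent* is $\gamma=\lim_l l^{-1}\,\mathbb E\log|D\Phi_l(u)\omega|$, where $u\in\mathcal X$ and $|\omega|=1$. The network is *chaotic* if $\gamma>0$.

**Proposition 1.** *The limit exists and does not depend on $u$ or $\omega$. Suppose $0<\varepsilon<\gamma$. There are $\theta\in(0,1/4]$, constants $c,C$ and a probability measure $\pi_2$ on $\mathcal X^2$ with the following property. For all $l\ge0$, all $|\omega|=1$ and all $u\ne u'$ in $\mathcal X$, writing $\Delta_l=|\Phi_l(u)-\Phi_l(u')|$,*
$$\mathbb E|D\Phi_l(u)\omega|^{\pm\theta}\le Ce^{\theta(\pm\gamma+\varepsilon)l},\tag{1}$$
$$\mathbb E\Delta_l^{\theta}\le Ce^{\theta(\gamma+\varepsilon)l}\Delta_0^{\theta},\qquad \mathbb E\Delta_l^{-\theta}\le C+Ce^{-\theta(\gamma-\varepsilon)l}\Delta_0^{-\theta},\tag{2}$$
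$$\big\|\operatorname{Law}(\Phi_l(u),\Phi_l(u'))-\pi_2\big\|_{TV}\le Ce^{-cl}\Delta_0^{-\theta}.\tag{3}$$

### 2.3. Mixing and Stationarity

**Proposition 2.** *If $\gamma>0$, there is $\beta>0$ such that the following hold.*

*(a) Let $B\succeq0$ be an $\mathcal F_k$-measurable operator on $L^2(\Omega)$ with $\operatorname{tr}B\le N$, where $N$ is deterministic. Then $\mathbb E\langle Bv_{l,i},v_{l,i}\rangle\le CNe^{-2\beta(l-k)}$ for $l\ge k\ge0$.*

*(b) There is a random positive semidefinite block matrix $\widetilde G=(\widetilde G_{jk})_{j,k\in\mathbb Z}$, with $n\times n$ blocks and diagonal entries at most $1$, whose law is invariant under the shift $(j,k)\mapsto(j+1,k+1)$. For some integrable random variable $Z$ and all finitely supported $\mathbf c=(c_l)_{l\ge0}$,*
$$|\mathbf c^\top(G-\widetilde G)\mathbf c|\le Z\sum_{l\ge0}e^{-\beta l}|c_l|^2.\tag{4}$$

### 2.4. Idea of the Proof

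Layer $l$ oscillates at a frequency of about $e^{\gamma l}$. The units therefore resemble a lacunary Fourier system with $n$ terms per scale, which suggests the count $n\log R/\gamma$.

Mixing alone does not justify this picture. Let $\{\phi_l\}\cup\{\psi_l\}$ be an orthonormal basis in which the $\phi_l$ have very high frequencies. The vectors $\phi_l$ and $\phi_l+10^{-l}\psi_l$ all concentrate at high frequencies, yet they span the whole space. Since the output weights are unrestricted, we must control every such near-dependence, including those spread over many layers.

We first show that the Gram determinant of $L$ layers is at least $e^{-CL}$, in the sense of the mean logarithm. We then weight the layers geometrically and shift the weights by one layer. By stationarity, the shift changes the expected log-determinant only by a bounded boundary term. Each harmful near-dependence changes it by a fixed positive amount. Hence the whole infinite network has only $O(1)$ of them on average.

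## 3. Main Results

We assume $\gamma>0$ in this section. The first theorem says that, on average, each unit keeps a definite distance from the span of all earlier units.

**Theorem 1.** *For every $L\ge1$,*
$$\mathbb E\log\frac1{\det G_{[1,L]}}\le CL.$$

The second says that the entire closed span of the deep layers overlaps a given subspace in only boundedly many dimensions.

**Theorem 2.** *Let $0\le k\le L$. Let $B$ be an $\mathcal F_k$-measurable operator with $0\preceq B\preceq I$ and $\operatorname{tr}B\le N$, where $N$ is deterministic. Then*
$$\mathbb E\operatorname{tr}\big(B\,\Pi_{(L,\infty)}\big)\le C\big(1+Ne^{-\beta(L-k)}\big).$$

To count degrees of freedom, we use the concentration operator $B_R$ of sampling theory (Landau, 1967). It is defined on $L^2(\Omega)$ by
$$\langle B_Rf,f\rangle=(2\pi)^{-m}\int_{|\xi|\le R}|\widehat f(\xi)|^2d\xi.$$
It satisfies $0\preceq B_R\preceq I$, and its trace is a constant times $R^m$. Put
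$$\mathcal D(R)=\operatorname{tr}(B_R\Pi)=(2\pi)^{-m}\int_{|\xi|\le R}\|\Pi e_\xi\|^2d\xi .$$

**Theorem 3 (Main Theorem).** *Let $m$ and $n$ be arbitrary, and suppose $\gamma>0$.*

*(i) If $f\in L^2(\Omega)$ is not almost everywhere equal to a polynomial, then $\operatorname{err}(f)>0$ almost surely.*

*(ii) For every deterministic orthonormal family $f_1,\dots,f_N$ with $N\ge2$,*
$$\frac1N\sum_{k=1}^N\mathbb E\operatorname{err}(f_k)^2\ge1-\frac{C\log N}{N}.$$

*(iii) As $R\to\infty$,*
$$\mathbb E\left|\frac{\mathcal D(R)}{\log R}-\frac n\gamma\right|\longrightarrow0.$$

The three theorems are proved in Appendix B.

### 3.1. Technical Remarks

**Tightness.** Part (iii) gives the exact leading constant. It also shows that the order $\log N$ in (ii) cannot be improved.

**Size of the floor.** The constant $C$ depends on the width. The early layers of a wide network may approximate a smooth target very well, so the floor in (i) can be small. No amount of depth removes it.

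**Polynomial targets.** Our proof of (i) does not decide nonconstant polynomials. They are exceptional for some deterministic networks: $x(1-x)$ is a convergent linear combination of iterates of the tent map (Yarotsky, 2017).

**Scope.** We claim nothing for $\gamma\le0$. Theorem 1 uses the analyticity of the activation, so ReLU is not covered.

## 4. Related Work and Further Remarks

**Shallow bandlimited networks.** Theorem 1 of Li et al. (2023) bounds the error from below by the energy of the ridgelet transform outside the band. With unrestricted output weights, that inequality fails for analytic activations, including the Gaussian derivatives admitted there.

Indeed, $(a,b)\mapsto\int_\Omega f(x)\sigma(a\cdot x-b)\,dx$ is real analytic. If it vanishes on the band, it vanishes everywhere, and then $f=0$. So the bandlimited units span a dense subspace, although every nonzero $f$ has ridgelet energy outside the band. Density with bounded weights goes back to Stinchcombe & White (1990) and Hornik (1993). We take the question from Li et al., but do not use their inequality.

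Optimal Sobolev rates for frozen shallow networks appear in Fu & Wang (2026) and Li, Mao & Xu (2026). The lower bounds of Barron (1993), Yehudai & Shamir (2019) and Hsu et al. (2021) limit the number of features or the size of the output weights. Theorem 3 limits neither.

**Deep networks.** Narrow deep networks are universal when their hidden weights may be chosen (Kidger & Lyons, 2020). Wang & Li (2018) obtain convergence for the present architecture by accepting random units only when they pass a target-dependent test. Theorem 3 shows that, at fixed width, this selection cannot simply be dropped.

The order-to-chaos transition was analyzed at infinite width by Poole et al. (2016) and Schoenholz et al. (2017). Finite-width dynamics were studied by H. Li (2018), Avelin & Karlsson (2022) and Caesar (2026). These works describe how signals propagate through the layers. They do not determine the closed linear span of the units.

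**Borrowed tools.** The route from a positive exponent to mixing through the two-point motion is due to Baxendale & Stroock (1988) and Dolgopyat et al. (2004); see Blumenthal et al. (2023). The random measures in Appendix A are the usual sample measures (Ledrappier & Young, 1988), and Lemma 1 is a quantitative form of Pesin's (1977) local charts.

Theorem 1 is an analogue of Szegő's condition in prediction theory (Grenander & Szegő, 1958). Counting small eigenvalues by a log-determinant is familiar from Craig & Simon (1983). The differentiation step in the proof of (i) follows Leshno et al. (1993). To our knowledge, the determinant bound for these networks and the tail bound derived from it are new.

## 5. Examples

We apply the theorem to the distributions and the kind of targets used in the simulations of Li et al. (2023). The statements below are proved, and we report no simulations.

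**Example 1 (logistic sigmoid).** The logistic function is $(1+\tanh(z/2))/2$. Substituting $u=(\mathbf 1+\tilde u)/2$ turns a logistic network into a tanh network with parameters $(a/4,\ b/2-\mathbf 1\cdot a/4)$ in the layers $l\ge1$. This preserves the Assumption, $\mathcal H$ and $\gamma$. So Theorem 3 also holds for logistic networks.

**Example 2 (a fixed range).** The following is proved in Appendix C.

**Proposition 3.** *Fix $\lambda>0$, and let all weights and biases be uniform on $[-\lambda,\lambda]$. For tanh and for the logistic sigmoid, $\gamma\ge(\tfrac14-o(1))\log n$ as $n\to\infty$.*

Thus the customary range $[-1,1]$ gives a non-universal deep network at every sufficiently large width.

**Example 3 (narrow bumps and fast oscillations).** By (ii), the positive operator $\mathbb E\Pi$ has finite-dimensional spectral subspaces away from zero. It is therefore compact. Consequently $\mathbb E\operatorname{err}(f_k)^2\to1$ for any unit vectors $f_k$ that tend weakly to zero.

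For $f(x)=\exp(-|x-x_0|^2/s^2)$ with $x_0\in\Omega$, the relative error thus tends to $1$ in probability as $s\to0$. The same holds for $\cos(\xi\cdot x)$ as $|\xi|\to\infty$. On these targets, the infinitely deep network asymptotically does no better than the zero function.

## 6. Conclusion and Discussion

Infinitely many bandlimited random tanh units are universal when placed side by side. Stacked in chaotic layers of fixed width, they leave a positive error on each non-polynomial target and supply only $(n/\gamma+o(1))\log R$ degrees of freedom below frequency $R$. Depth reaches high frequencies exponentially fast, but it leaves almost all directions at each scale uncovered. The critical case $\gamma=0$, polynomial targets, and widths that grow with depth are natural next questions.

## Appendix A. Proofs for Section 2

We use Harris' theorem in the following form (Hairer & Mattingly, 2011). Suppose a Markov kernel $P$ and a function $W\ge0$ satisfy $PW\le\kappa W+C$ with $\kappa<1$. Suppose also that, on each sublevel set of $W$, the measures $P(z,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant probability $\pi$, and
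$$\|P^l(z,\cdot)-\pi\|_{TV}\le Ce^{-cl}(1+W(z)).$$
The case $W=0$ is Doeblin's theorem.

### A.1. Proposition 1

The preactivations are bounded on $\mathcal X$, and the parameter density is bounded. Hence, for $|\omega|=1$,
$$\begin{gathered}c|A\omega|\le|DF(u)\omega|\le C,\qquad c|A(u-u')|\le|F(u)-F(u')|\le C|u-u'|,\\ \mathbb P(|A\omega|\le s)\le Cs.\end{gathered}\tag{5}$$
The same bounds hold for $h_0$ on $\Omega$.

**Step 1: existence of $\gamma$.** The shear $(a,b)\mapsto(a,a\cdot u-b)$ preserves volume and is uniformly bi-Lipschitz. So $(z,y)=(Au-b,A\omega)$ has density at least $c$ on a fixed neighborhood of $0\in\mathbb R^{2n}$.

The next state of the chain
$$(u,\omega)\mapsto\big(F(u),\ DF(u)\omega/|DF(u)\omega|\big)$$
is a fixed function of $(z,y)$, so Doeblin's theorem applies. Put $S_l=\log|D\Phi_l(u)\omega|$. By (5), the conditional mean of its increment is a bounded function of the state. Therefore $|\mathbb ES_l-\gamma l|\le C$, where $\gamma$ is the stationary mean of the increment.

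**Step 2: moments.** Fix $t$ with $|\mathbb ES_t-\gamma t|\le\varepsilon t/4$ for all initial states. By (5), $\mathbb Ee^{|S_t|/2}\le C^t$. For small $\theta\le1/4$ we get
$$\mathbb Ee^{\pm\theta S_t}\le1\pm\theta\,\mathbb ES_t+C_t\theta^2\le e^{\theta(\pm\gamma+\varepsilon/2)t}.$$
Iterating gives (1).

Now take $\omega=(u'-u)/\Delta_0$. The ratio $\Delta_t/\Delta_0$ differs from $e^{S_t}$ by at most $C_t\Delta_0$, and its moments of order $\pm1/2$ are at most $C^t$. By uniform integrability, there is $\delta>0$ such that
$$\mathbb E(\Delta_t/\Delta_0)^{\pm\theta}\le e^{\theta(\pm\gamma+\varepsilon)t}\quad\text{whenever }\Delta_0\le\delta.$$
For every $\Delta_0>0$ it follows that
$$\mathbb E(\Delta_t\wedge\delta)^\theta\le e^{\theta(\gamma+\varepsilon)t}(\Delta_0\wedge\delta)^\theta,\qquad \mathbb E\Delta_t^{-\theta}\le e^{-\theta(\gamma-\varepsilon)t}\Delta_0^{-\theta}+C.$$
Iterating gives (2). In both iterations, (5) handles the remaining steps, of which there are fewer than $t$.

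**Step 3: convergence.** The pair $(F(u),F(u'))$ is a fixed function of $(z,\Delta_0y)$. This gives a common minorant on every sublevel set of $W=\Delta_0^{-\theta}$, for one step and hence for $t$ steps. Apply Harris' theorem to the $t$-step kernel. By uniqueness, its invariant law $\pi_2$ is also invariant for one step, and (3) follows. ∎

### A.2. Proposition 2

Fix $\theta$ corresponding to $\varepsilon=\gamma/2$. Define the energy
$$\mathcal I(\nu)=\iint|u-u'|^{-\theta}\,d\nu(u)\,d\nu(u').$$
Total variation is bounded, so taking a square root in (3) also bounds it by $Ce^{-cl}\Delta_0^{-\theta/2}$.

Let $g$ map a probability space $(S,p)$ into $\mathcal X$, with law $\nu$. Let $f\in L^2(p)$ have mean zero, and let $|\phi|\le1$. Then
$$\mathbb E\Big(\int f\,\phi(\Phi_l\circ g)\,dp\Big)^2\le Ce^{-cl}\,\mathcal I(\nu)^{1/2}\,\|f\|_{L^2(p)}^2.\tag{6}$$
To see this, expand the square as a double integral. Subtract the constant $\pi_2(\phi\otimes\phi)$, which contributes zero, and apply Cauchy–Schwarz.

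The Riesz kernel is positive definite, so $\mathcal I$ is convex. Applying (6) on two disjoint copies of $\mathcal X$, with $f=\pm2$, gives
$$\mathbb E\big(\nu(\phi\circ\Phi_l)-\nu'(\phi\circ\Phi_l)\big)^2\le Ce^{-cl}\big(\mathcal I(\nu)+\mathcal I(\nu')\big)^{1/2}\tag{7}$$
for any probability measures $\nu,\nu'$ on $\mathcal X$.

**Part (a).** Let $\mu_l$ be the law of $h_l(x)$ for $x$ uniform on $\Omega$. By (5) and (2), $\sup_l\mathbb E\,\mathcal I(\mu_l)<\infty$. Condition on $\mathcal F_k$ and diagonalize $B$. For each eigenvector $f$ we have $\langle f,v_{l,i}\rangle=\int(f-\int f)\,h_{l,i}$. Applying (6) with $g=h_k$ and summing proves (a) for small $\beta$.

**Part (b).** Let $\nu$ be uniform on $\mathcal X$, and put $\nu_{l,k}=(\Phi_{l-k,l})_*\nu$. These measures have bounded expected energy by (2). Hence (7) gives
$$\mathbb E|\nu_{l,k+1}(\phi)-\nu_{l,k}(\phi)|\le Ce^{-ck}.$$
So $\nu_{l,k}$ almost surely converges weakly to a measure $\nu_l$ as $k\to\infty$. The sequence $(\nu_l,F_l)$ is stationary, $\nu_l$ is $\mathcal F_l$-measurable, and $(F_{l+1})_*\nu_l=\nu_{l+1}$. Lower semicontinuity and Fatou's lemma give $\mathbb E\,\mathcal I(\nu_l)\le C$.

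For $j\le k$, the block $G_{jk}$ is the covariance of $u$ and $\Phi_{j,k}(u)$ under $\mu_j$. Define $\widetilde G_{jk}$ in the same way using $\nu_j$, and extend by symmetry. Finite sections of $\widetilde G$ are covariance matrices of $[-1,1]$-valued variables, and the law of $\widetilde G$ is shift invariant.

By (6), both blocks have expected norm at most $Ce^{-c(k-j)}$. By (7), conditionally on $\mathcal F_0$ and $\Phi_{j,k}$, their difference has expected norm at most $Ce^{-cj}$. Combining the two bounds, for small $\beta$,
$$\mathbb E\|G_{jk}-\widetilde G_{jk}\|\le Ce^{-2\beta\max(j,k)}.$$
Then $Z=\sum_{j,k\ge0}e^{\beta(j+k)/2}\|G_{jk}-\widetilde G_{jk}\|$ is integrable and satisfies (4). ∎

## Appendix B. Proofs for Theorems

### B.1. Theorem 1

**Reduction to a segment.** The Gram matrix of $\{1\}\cup\{h_{l,i}:1\le l\le L\}$ has determinant $\det G_{[1,L]}$. Choose a cube inside $\Omega$ and slice it into parallel segments. This Gram matrix dominates $c$ times the average of the corresponding Gram matrices on the segments. Since $\log\det$ is increasing and concave, a uniform bound on segments suffices.

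In this subsection the input is therefore $t\in[-2,2]$, and $\|g\|^2=\frac14\int_{-2}^2g^2$. We have $h_0(t)=\tanh(ta-b)$, with $|a|,|b|\le C$ and $\mathbb P(|a|\le s)\le Cs$.

Let $E_l$ be the span of $1$ and the units in layers $1,\dots,l$. Order these units layer by layer. Let $d_{l,i}\le1$ be the distance from $h_{l,i}$ to the span of $1$ and the preceding units. We must show
$$\mathbb E\Lambda_L\le CL,\qquad\text{where }\ \Lambda_L=\sum_{l=1}^L\sum_{i=1}^n\log(1/d_{l,i}).$$
Put $\alpha=\gamma/2$.

**Lemma 1 (local scales).** *For each $x\in[-1,1]$ there are random $r_l\in(0,1]$ and $\zeta_l\ge1$, $l\ge0$, such that:*

1. *$r_{l+1}\le e^{-\alpha}r_l$;*
2. *the coordinates of $h_0,\dots,h_{l+1}$ are holomorphic and bounded by $1$ on $\{|z-x|<r_l\}$;*
3. *$r_l|h_l'(x)|\ge e^{-\zeta_l}$;*
4. *$\mathbb P(\zeta_l>s)\le Ce^{-cs}$, uniformly in $l$ and $x$.*

*Proof.* Put $\varepsilon=\gamma/4$ and $J_j=|h_j'(x)|$. Let $\chi_l\ge0$ be the least number such that, for all $0\le i\le j\le l$,
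$$\log\|D\Phi_{i,j}(h_i(x))\|\le\gamma(j-i)+\varepsilon(l-i)+\chi_l,\qquad \log(J_l/J_i)\ge3\varepsilon(l-i)-\chi_l.$$
Apply (1) with $\varepsilon/2$, using a basis to bound the operator norm. Markov's inequality and a union bound give $\mathbb P(\chi_l>s)\le Ce^{-cs}$.

Put $\tau=c_0e^{-\chi_l}$ and $\tilde r_l=c_0e^{-2\chi_l}/J_l$, with $c_0$ small. For $|z-x|<\tilde r_l$ and $j\le l$ we have $J_j|z-x|\le\tau e^{-3\varepsilon(l-j)}$. We claim that $y_j=h_j(z)-h_j(x)$ is holomorphic on this disc and that
$$|y_j|\le2\tau e^{-3\varepsilon(l-j)}\qquad(j\le l).$$

Recall that $|\tanh|\le1$ on $\{|\operatorname{Im}z|\le\pi/4\}$. So on a fixed complex neighborhood of $\mathcal X$, each $F_j$ is holomorphic, with coordinates bounded by $1$ and with bounded second derivatives. If the claim holds for indices below $j$, then
$$y_j=h_j'(x)(z-x)+\sum_{i\le j}D\Phi_{i,j}(h_i(x))\,\eta_i.$$
Here $|\eta_i|\le C|y_{i-1}|^2$ for $i\ge1$, and $|\eta_0|\le C(J_0|z-x|)^2$ because $J_0\asymp|a|$. Thus $|\eta_i|\le C\tau^2e^{-6\varepsilon(l-i)}$, and the sum is at most
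$$Ce^{\chi_l}\tau^2e^{-4\varepsilon(l-j)}\sum_{i\le j}e^{-\varepsilon(l-i)}\le\tau e^{-3\varepsilon(l-j)}$$
for small $c_0$. This proves the claim. Since $|y_j|\le2c_0$, property 2 holds with radius $\tilde r_l$.

Finally, set $r_l=\min\{e^{-\alpha l},\ \min_{j\le l}e^{-\alpha(l-j)}\tilde r_j\}$. Properties 1 and 2 hold, and
$$-\log(r_lJ_l)\le C+\chi_l+|\log J_0|+\max_{j\le l}\big(2\chi_j-\varepsilon(l-j)\big).$$
Call the right side $\zeta_l$. It has uniformly exponential tails. ∎

The next lemma compares a fresh random unit with powers of its inputs.

**Lemma 2 (a fresh unit).** *Let $g:[-2,2]\to\mathcal X$ be measurable, and let $E\subset L^2$ be a closed subspace. Put $\delta_k=\max_{i\le n,\,1\le j\le k}\operatorname{dist}(g_i^j,E)$. For every $k\ge1$,*
$$\mathbb E_{a,b}\log\frac1{\operatorname{dist}(\tanh(a\cdot g-b),E)}\le C\Big(k+\log\frac1{\delta_k}\Big).$$

*Proof.* We may assume $\delta_k>0$. Choose $i,j$ and a unit vector $\psi\perp E$ with $\langle\psi,g_i^j\rangle=\delta_k$. Consider the ridgelet transform
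$$H(a,b)=\tfrac14\int_{-2}^2\psi(t)\tanh(a\cdot g(t)-b)\,dt.$$
For real parameters, $|H|$ is at most the distance in the statement. For a fixed $\rho>0$, $H$ is holomorphic and bounded by $1$ on the product of $n+1$ strips $\{|\operatorname{Im}z|<2\rho\}$.

Take $j'\in\{0,1\}$ such that $p=j+j'$ is odd. The Taylor series of tanh gives
$$|\partial_{a_i}^j\partial_b^{j'}H(0)|=\delta_k|\tanh^{(p)}(0)|\ge\delta_k\,p!\,(2/\pi)^{p+1}.$$
By Cauchy's estimate, $|H(w)|\ge c^k\delta_k$ at some point $w$ of the closed polydisc of radius $\rho$.

Every subharmonic function $u\le0$ on the strip satisfies
$$\int_{-\lambda}^\lambda|u(t)|\,dt\le C|u(z)|\qquad(|z|\le\rho).\tag{8}$$
Indeed, by the Riesz decomposition it suffices to check this for positive harmonic functions and for Green functions. Fix a connected, relatively compact open neighborhood of the interval and the disc. Harnack's inequality handles harmonic functions, and Green functions with pole outside that neighborhood. For poles inside it, the left side is bounded above and the right side is bounded below.

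Apply (8) to $\log|H|$ in one coordinate at a time. This gives
$$\int_{[-\lambda,\lambda]^{n+1}}\log(1/|H|)\le C\log(1/|H(w)|).$$
The lemma follows because the parameter density is bounded. ∎

For $g(z)=\sum_kg_k(z-x)^k$, put $\|g\|_r^2=\sum_k|g_k|^2r^{2k}$. Let $\kappa_l=\kappa_l(x)$ be the number of singular values greater than $1$ of the identity map
$$(E_l,\|\cdot\|)\to(E_l,\|\cdot\|_{r_l}).$$
Set $\kappa_l=0$ for $l\le0$. We bound the distances $d_{l,i}$ in terms of these counts, and then the counts in terms of the distances.

**Step 1: small distances require large counts.** Let $E$ be the span of $1$ and the units preceding $h_{l+1,i}$, so that $E_l\subset E\subset E_{l+1}$. Let $\Pi_E$ be its projection, and define $\delta_k$ as in Lemma 2 with $g=h_l$.

Fix $x\in[-1,1]$ and write $\zeta=\zeta_l(x)$. Some coordinate $y$ of $h_l$ has $r_l|y'(x)|\ge e^{-\zeta}/\sqrt n$. Let $I$ be the interval centered at $x$ with radius $ce^{-\zeta}r_l\le r_l/2$. For small $c$, Cauchy's estimate for $y''$ shows that $y'/y'(x)\in[\frac12,\frac32]$ on $I$. Hence $y(I)\subset[-1,1]$ has length at least $ce^{-2\zeta}$.

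Let $P$ be a polynomial of degree at most $k$, where $k\ge1$, whose coefficients have $\ell^1$ norm $1$. Expanding $P$ in the Legendre polynomials of $y(I)$ shows that the mean of $|P|$ on $y(I)$ is at least $(c|y(I)|)^k$. After a change of variables,
$$\frac1{|I|}\int_I|P(y)|\ge e^{-C_1\zeta k}.\tag{9}$$

With $C_2$ a large constant, choose
$$s=\lceil C_2\zeta\rceil,\qquad q=n(s+1)+\kappa_{l-s},\qquad k=2q.$$
Suppose first that $l\ge s$. Impose the following linear conditions on $\varphi=\Pi_E[P(y)]$:

- $\varphi\in E_{l-s}$, which is at most $n(s+1)$ conditions;
- $\varphi$ is orthogonal to the $\kappa_{l-s}$ singular vectors with singular value above $1$;
- the first $q$ Taylor coefficients of $\varphi$ at $x$ vanish.

There are at most $2q$ conditions on $2q+1$ coefficients, so a normalized $P$ satisfies them all. For this $P$ we have $\|\varphi\|_{r_{l-s}}\le\|\varphi\|\le1$. Since $r_l\le e^{-\alpha s}r_{l-s}$, on $I$ we get
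$$|\varphi|\le2e^{-\alpha sq}\le\tfrac12e^{-C_1\zeta k},\tag{10}$$
provided $C_2$ is large. If $l<s$, then $\dim E\le q$, and we can instead impose $\varphi=0$.

Let $\psi_{i',j}=h_{l,i'}^j-\Pi_Eh_{l,i'}^j$, and let $\mathsf M$ be the Hardy–Littlewood maximal operator. Omitting zero terms, put
$$M_*(x)=\sum_{i'\le n}\sum_{j\ge1}2^{-j}\,\frac{\mathsf M\psi_{i',j}(x)}{\|\psi_{i',j}\|}.$$
The $L^2$ maximal inequality gives $\int_{-1}^1M_*\le C$.

The function $P(y)-\varphi$ is a combination of the $\psi_{i',j}$ with $j\le k$, and its coefficients have $\ell^1$ norm at most $1$. So (9) and (10) give
$$\tfrac12e^{-C_1\zeta k}\le2^k\delta_kM_*(x).$$
Consequently
$$\inf_{k'\ge1}\Big(k'+\log\frac1{\delta_{k'}}\Big)\le C\zeta(\zeta+\kappa_{l-s})+M_*(x).$$

The left side depends neither on $x$ nor on the parameters of the new unit. Apply Lemma 2 conditionally, average over $x$, and take expectations. Put $K_j^2=\frac12\int_{-1}^1\mathbb E\kappa_j(x)^2dx$. Split according to the value of $s$, and use Cauchy–Schwarz and the exponential tail of $\zeta$. This yields
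$$\mathbb E\log(1/d_{l+1,i})\le C+C\sum_{s\ge1}e^{-cs}K_{l-s}.$$
Since $\kappa_j\le nj+1$, these expectations are finite. In particular, all the distances are positive almost surely. Summing gives
$$\mathbb E\Lambda_L\le CL+C\sum_{j=1}^LK_j.\tag{11}$$

**Step 2: large counts have a quadratic cost.** Fix $x$. Let $\sigma_1,\sigma_2,\dots$ be the singular values of $(E,\|\cdot\|)\to(E,\|\cdot\|_r)$, and define
$$\Psi(E,r)=\sum_j\log(1+\sigma_j^2)\ge0.$$
In any basis of $E$, $e^{\Psi}$ is the Gram determinant for $\|\cdot\|^2+\|\cdot\|_r^2$ divided by the Gram determinant for $\|\cdot\|^2$.

At $r=r_l$, adjoining $h_{l+1,i}$ multiplies the first determinant by at most $2$, by Lemma 1. It multiplies the second by $d_{l+1,i}^2$. Hence
$$\Psi(E_{l+1},r_l)\le\Psi(E_l,r_l)+n\log2+2\sum_i\log(1/d_{l+1,i}).\tag{12}$$

Now shrink the radius, keeping the space $E_{l+1}$. Let $w_p(r)$ be the $p$-th elementary symmetric function of the $\sigma_j^2$. Then $e^\Psi=\sum_pw_p(r)$, and $w_p(r)$ is the squared Hilbert–Schmidt norm of the $p$-th exterior power of the map.

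Passing from $r_l$ to $r_{l+1}$ multiplies the $k$-th normalized Taylor coordinate by at most $e^{-\alpha k}$. Therefore
$$w_p(r_l)\ge e^{\alpha p(p-1)}w_p(r_{l+1}).$$
The probability weights proportional to $w_p(r_{l+1})$ have mean
$$\bar p=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}\ge\frac{\kappa_{l+1}}2.$$
Jensen's inequality now gives
$$\Psi(E_{l+1},r_l)-\Psi(E_{l+1},r_{l+1})\ge\alpha\bar p(\bar p-1)\ge\alpha\big(\kappa_{l+1}^2/8-1/2\big).\tag{13}$$

Sum (12) and (13) over $l$, using $\Psi(E_0,r_0)=\log2$ and $\Psi\ge0$. We obtain $\sum_{l\le L}\kappa_l(x)^2\le C(L+\Lambda_L)$.

**Step 3: conclusion.** Insert this bound into (11) and apply Cauchy–Schwarz:
$$\mathbb E\Lambda_L\le CL+C\sqrt{L\,(L+\mathbb E\Lambda_L)}.$$
Since $\mathbb E\Lambda_L$ is finite, $\mathbb E\Lambda_L\le CL$. ∎

### B.2. Theorem 2

**Lemma 3.** *Let $u_1,\dots,u_p$ be vectors in a Hilbert space, let $P$ project onto their span, and let $w_1,\dots,w_p>0$. Suppose $\|\sum c_ju_j\|^2\ge\sum w_jc_j^2$ on a subspace $S\subset\mathbb R^p$ of codimension $b$. Then, for $0\preceq B\preceq I$,*
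$$\operatorname{tr}(BP)\le b+\sum_j\langle Bu_j,u_j\rangle/w_j.$$

*Proof.* Rescale so that $w_j=1$, and put $U\mathbf c=\sum c_ju_j$. All singular values of $U|_S$ are at least $1$. So the projection onto $US$ is dominated by $UU^*$. The remaining directions, at most $b$ of them, contribute at most $b$. ∎

**Step 1: the stationary determinant.** On positive semidefinite matrices with diagonal entries at most $1$, the function $\log(1/\det)$ is nonnegative and lower semicontinuous. Fix $t$. Fischer's determinant inequality and Theorem 1 give, for every $p$,
$$\sum_{j=0}^{p-1}\mathbb E\log\frac1{\det G_{(jt,(j+1)t]}}\le Cpt.$$
By (4), these blocks converge in law to $\widetilde G_{[1,t]}$ as $j\to\infty$. Fatou's lemma gives
$$\mathbb E\log(1/\det\widetilde G_{[1,t]})\le Ct.$$
By stationarity, the same holds on $[0,t-1]$. So there are arbitrarily large $t$ such that
$$\mathbb E\log\frac{\det\widetilde G_{[0,t-1]}}{\det\widetilde G_{[0,t]}}\le2C.\tag{14}$$
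Fix such a $t$.

**Step 2: shifting the weights.** Let $W=\operatorname{diag}(e^{-\beta j}I_n)_j$ and $M=\widetilde G+W$. Fischer's inequality and the monotonicity of Schur complements give
$$2^n\det M_{[1,t]}\ \ge\ \det M_{[0,t]}\ \ge\ \det M_{[0,t-1]}\cdot\frac{\det\widetilde G_{[0,t]}}{\det\widetilde G_{[0,t-1]}}.$$
By stationarity, $M_{[0,t-1]}$ has the same law as $(\widetilde G+e^\beta W)_{[1,t]}$. Taking expected logarithms and using (14),
$$\mathbb E\log\frac{\det(\widetilde G+e^\beta W)_{[1,t]}}{\det(\widetilde G+W)_{[1,t]}}\le C.$$

This ratio equals $\prod_j(\rho_j+e^\beta)/(\rho_j+1)$, where the $\rho_j$ are the eigenvalues of $(W^{-1/2}\widetilde GW^{-1/2})_{[1,t]}$. Every factor is at least $1$. Each $\rho_j\le1$ gives a factor of at least $(1+e^\beta)/2$. So the expected number of $\rho_j\le1$ is bounded independently of $t$.

**Step 3: return to the network.** By stationarity, Step 2 applies to the layers $(L,L+t]$. There is thus a subspace of coefficients, of codimension $b$ with $\mathbb Eb\le C$, on which
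$$\mathbf c^\top\widetilde G\mathbf c\ge\sum_le^{-\beta(l-L)}|c_l|^2.$$
On the event $Ze^{-\beta L}\le1/2$, inequality (4) gives the same bound for $G$ with a factor $1/2$. Lemma 3 then yields
$$\operatorname{tr}(B\,\Pi_{(L,L+t]})\le b+2\sum_{l>L}\sum_ie^{\beta(l-L)}\langle Bv_{l,i},v_{l,i}\rangle.$$
By Proposition 2(a), the right side has expectation at most $C+CNe^{-2\beta(L-k)}$.

The complementary event has probability at most $Ce^{-\beta L}$, and on it the trace is at most $N$. Let $t\to\infty$ along (14) and use monotone convergence. ∎

### B.3. Theorem 3

**Proof of (ii).** Let $B$ project onto the span of the $f_k$, and put $L=\lceil\beta^{-1}\log N\rceil$. Then
$$\sum_k\|\Pi f_k\|^2=\operatorname{tr}(B\Pi)\le1+n(L+1)+\operatorname{tr}(B\,\Pi_{(L,\infty)}).$$
By Theorem 2 with $k=0$, the expectation is at most $C\log N$. ∎

**Proof of (i).** Since $\Omega$ is connected, there is a ball $U$ with $\overline U\subset\Omega$ on which $f$ is not a polynomial. Let $\mathcal H_U$ be the closed span of the constants and all units in $L^2(U)$. Suppose that $p=\mathbb P(f\in\mathcal H)>0$.

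Let $Tx=Mx+y$ be an affine map close to the identity, with $TU\subset\Omega$. Replacing $h_0$ by $h_0\circ T$ changes each input parameter $(a,b)$ to $(M^\top a,\ b-a\cdot y)$. These parameters have a density, so the new law converges to the old one in total variation as $T\to\mathrm{id}$. If the original network approximates $f$ arbitrarily well on $\Omega$, the new one does the same for $f\circ T$ on $U$. Hence
$$\mathbb P(f\circ T\in\mathcal H_U)\ge p/2$$
for all $T$ in some neighborhood $\mathcal N$ of the identity.

We claim that the span $S\subset L^2(U)$ of $\{f\circ T:T\in\mathcal N\}$ is infinite dimensional. Suppose instead that $\dim S=d$. For a sufficiently fine mollification $f_\eta$, we have $f_\eta\circ T\in S$ for all $T$ near the identity. Differentiating in $M$ and $y$ shows that
$$x_1^j\,\partial^\nu f_\eta\in S\qquad\text{for every multi-index }|\nu|=d\text{ and }0\le j\le d.$$
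For each $\nu$, these $d+1$ functions are linearly dependent, which forces $\partial^\nu f_\eta=0$ on $U$. Letting $\eta\to0$ makes $f$ a polynomial on $U$, a contradiction.

Now choose $N$ linearly independent functions $f\circ T_k$ with $T_k\in\mathcal N$. Their span meets $\mathcal H_U$ in expected dimension at least $Np/2$. By (ii), applied on $U$ to an orthonormal basis of this span, that expectation is at most $C\log N$. This is impossible for large $N$. ∎

**Proof of (iii).** Fix $0<\varepsilon<\gamma/2$, with the corresponding $\theta$ from Proposition 1. Put
$$L_-=\Big\lfloor\frac{\log R}{\gamma+2\varepsilon}\Big\rfloor,\qquad L_+=\Big\lceil\frac{\log R}{\gamma-2\varepsilon}\Big\rceil,\qquad L=\lceil C_*\log R\rceil.$$
Choose $C_*$ so that $L>L_+$ and $e^{-\beta L}\operatorname{tr}B_R\le1$ for large $R$. All limits are taken as $R\to\infty$ with $\varepsilon$ fixed.

**Step 1: truncating the depth.** Write $P=\Pi_{[1,L]}$, $Q=\Pi_{(L,\infty)}$ and $P'=\Pi_{[1,\infty)}-Q$. Then $P'$ is a projection whose rank is at most that of $P$. Moreover, $\operatorname{tr}(PP')=\operatorname{rank}P-\operatorname{tr}(PQ)$. It follows that
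$$\|P-P'\|_{HS}^2\le2\operatorname{tr}(PQ).$$
Since $P-P'$ has rank at most $2nL$, its trace norm is at most $2\sqrt{nL\operatorname{tr}(PQ)}$. Therefore
$$0\le\mathcal D(R)-\operatorname{tr}(B_RP)\le n+1+\operatorname{tr}(B_RQ)+2\sqrt{nL\operatorname{tr}(PQ)}.$$

Theorem 2 gives $\mathbb E\operatorname{tr}(B_RQ)\le C$. Apply it again with $k=L-\lceil\sqrt L\rceil$ and $B=\Pi_{[1,k]}$. This gives
$$\mathbb E\operatorname{tr}(PQ)\le n\lceil\sqrt L\rceil+C\big(1+nLe^{-\beta\sqrt L}\big)\le C\sqrt L.$$
Hence
$$\mathbb E\big|\mathcal D(R)-\operatorname{tr}(B_RP)\big|=O(L^{3/4}).\tag{15}$$

**Step 2: locating each layer in frequency.** Let $\phi_R$ be the Gaussian density with $\widehat\phi_R(\xi)=e^{-|\xi|^2/R^2}$. We have $1_{|\xi|>R}\le2(1-\widehat\phi_R)$ and $1_{|\xi|\le R}\le e\,\widehat\phi_R$. So, for $v=v_{l,i}$,
$$\langle(I-B_R)v,v\rangle\le\iint\phi_R(x-y)\,|v(x)-v(y)|^2\,dx\,dy,\tag{16}$$
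$$\langle B_Rv,v\rangle\le e\iint\phi_R(x-y)\,v(x)v(y)\,dx\,dy.\tag{17}$$

In (16), pairs with exactly one point in $\Omega$ contribute $o(1)$, because $|v|\le2$. For $x,y\in\Omega$, (2) gives
$$\mathbb E|v(x)-v(y)|^2\le C\big(e^{(\gamma+\varepsilon)l}|x-y|\big)^\theta.$$
Since $e^{(\gamma+\varepsilon)L_-}/R\to0$, we conclude that
$$\max_{l\le L_-,\ i}\mathbb E\langle(I-B_R)v_{l,i},v_{l,i}\rangle\to0.\tag{18}$$

For $l>L_+$, put $l_0=\lceil\log R/(\gamma-\varepsilon)\rceil$ and
$$\Gamma(x,y)=\mathbb E[h_{l,i}(x)h_{l,i}(y)]-\int u_iu_i'\,d\pi_2(u,u').$$
Use (5) for layer $0$, then (2) up to layer $l_0$, and then (3). This gives
$$|\Gamma(x,y)|\le Ce^{-c(l-l_0)}\big(1+(R|x-y|)^{-\theta}\big).$$
By the definition of centering,
$$\mathbb E[v(x)v(y)]=\Gamma(x,y)-\int_\Omega\Gamma(x,\cdot)-\int_\Omega\Gamma(\cdot,y)+\iint_{\Omega^2}\Gamma.$$
Insert this into (17). Since $\theta<1$ and $L_+-l_0\to\infty$,
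$$\sup_{l>L_+,\ i}\mathbb E\langle B_Rv_{l,i},v_{l,i}\rangle\to0.\tag{19}$$

**Step 3: passing from units to their span.** For $0<\eta<1$, let $b_\eta$ count the eigenvalues of $G_{[1,L]}$ below $\eta$. The trace of this matrix is at most $nL$, so
$$b_\eta\log(1/\eta)\le\log(1/\det G_{[1,L]})+nL.$$
Theorem 1 gives $\mathbb Eb_\eta\le CL/\log(1/\eta)$. By interlacing, each principal submatrix also has at most $b_\eta$ eigenvalues below $\eta$.

Put
$$Y_-=\operatorname{tr}\big((I-B_R)\Pi_{[1,L_-]}\big),\qquad Y_+=\operatorname{tr}\big(B_R\Pi_{(L_+,L]}\big).$$
Lemma 3 with all weights equal to $\eta$, together with (18) and (19), gives
$$\mathbb EY_\pm\le\frac{CL}{\log(1/\eta)}+\frac{o(L)}{\eta}.$$
Since $\eta$ is arbitrary, $\mathbb EY_\pm=o(\log R)$.

By Theorem 1, $\Pi_{[1,L_-]}$ almost surely has rank $nL_-$. Therefore
$$nL_--Y_-\le\operatorname{tr}(B_RP)\le nL_++Y_+.$$
Combine this with (15), divide by $\log R$, and let $R\to\infty$ and then $\varepsilon\to0$. ∎

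## Appendix C. Proof of Proposition 3

In this appendix, constants depend only on $\lambda$. For both activations $\sigma$ we have $|\sigma|\le1$, $\sigma(z)\ge c$ for $z\ge\lambda/2$, and
$$ce^{-2|z|}\le\sigma'(z)\le4e^{-|z|}.$$
We use two facts about isotropic log-concave densities (Lovász & Vempala, 2007). On the line they are at most $1$. In the plane they are bounded below by an absolute constant on the disc of radius $1/9$.

**Step 1: expansion in one layer.** Fix a state $(u,\omega)$, and put
$$z=Au-b,\qquad y=A\omega,\qquad \varrho^2=1-\frac{(u\cdot\omega)^2}{1+|u|^2}\ge\frac1{n+1}.$$
The pairs $(z_i,y_i)$ are independent, symmetric and log-concave. With $\lambda'=\lambda/\sqrt3$, each can be written as
$$z_i=\lambda'\sqrt{1+|u|^2}\,X,\qquad y_i=\lambda'\big(\pm\sqrt{1-\varrho^2}\,X+\varrho X'\big),$$
where $(X,X')$ is isotropic and log-concave.

Consider the event that $|X|\le c/\sqrt n$, that $1/20\le|X'|\le1/12$, and that the two terms of $y_i$ do not have opposite signs. It shows that
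$$\mathbb P\big(|z_i|\le1,\ |y_i|\ge c\varrho\big)\ge c/\sqrt n.$$
By Chernoff's bound, with probability at least $1-e^{-c\sqrt n}$,
$$|DF(u)\omega|^2=\sum_i\sigma'(z_i)^2y_i^2\ge c\varrho^2\sqrt n.\tag{20}$$

We always have $|DF(u)\omega|\ge e^{-Cn}|y_1|$, and $y_1$ has a bounded density. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to the expected logarithm. Thus
$$\mathbb E\log|DF(u)\omega|\ge\tfrac14\log n+\log\varrho-C.\tag{21}$$

**Step 2: the stationary value of $\varrho$.** From any state, $\mathbb P(z_i\ge\lambda/2)\ge1/8$. Hence $|F(u)|^2\ge cn$ with probability $1-o(1)$.

Suppose now that $|u|^2\ge cn$. Each $z_i$ then has density at most $C/\sqrt n$. So, with probability $1-o(1)$, at most $n^{7/8}$ indices have $|z_i|\le n^{1/4}$. All other coordinates of $DF(u)\omega$ are at most $C\sqrt n\,e^{-n^{1/4}}$ in absolute value.

On the event (20), the vector $DF(u)\omega$ has norm at least $cn^{-1/4}$. With probability $1-o(1)$, the next state $(u',\omega')$ therefore satisfies
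$$|u'\cdot\omega'|\le\|\omega'\|_1\le n^{7/16}+o(1),\qquad|u'|^2\ge cn.$$
Thus, after two steps from any state, $\varrho\ge1/2$ with probability $1-o(1)$.

Since always $\varrho^2\ge1/(n+1)$, the stationary mean of $\log\varrho$ is at least $-o(\log n)$. Averaging (21) over the stationary law from Appendix A.1 gives $\gamma\ge(\frac14-o(1))\log n$. ∎
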